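# How Much Bandwidth Does a Minimum Spanning Tree Need in a Single Round of the Congested Clique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that computing a minimum spanning tree (MST) in one round of the unicast congested clique requires a link bandwidth of $\Omega(n^{2/3}\log n)$ bits when each tree edge must be output by one of its endpoints. The bound holds with shared randomness, success probability $3/4$, and integer weights of at most $n^2$. The previous bound in this setting was $\Omega(\log^3 n)$.

For algorithms that err with probability at most $n^{-2}$, we also remove the restriction on who produces the output. For every constant $\eta>0$, MST with sufficiently large polynomial weights then requires bandwidth $\Omega(n^{2/3-\eta})$, and the optimal bandwidth for connectivity is $\Theta(\log^3 n)$. Finally, two rounds with bandwidth $O(\log^3 n)$ suffice to compute an MST with polynomial weights with high probability. A second round thus reduces the necessary bandwidth exponentially.

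## 1 Introduction

The congested clique [8] consists of $n$ nodes, one for each vertex of an input graph, that communicate in synchronous rounds. In the *unicast* version, a node may send a different message to each other node in every round. The maximum length of a message is the *link bandwidth*. We ask how large the bandwidth must be if an MST is to be found after a single round.

We use the model of Robinson [12]. The nodes have distinct IDs from $[n]=\{1,\dots,n\}$ and share a random string, which also supplies any private coins. The *input* of a node consists of its ID and a set of pairs (neighbor ID, edge weight), one for each incident edge. Inputs to MST are connected simple graphs with nonnegative integer weights.

We distinguish two output conventions. Under *arbitrary output*, each node outputs a set of edges, and the union of these sets must be an MST. Under *endpoint output*, each edge of this tree must in addition be output by at least one of its endpoints. Neither convention requires any node to learn the whole tree.

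## 2 Our Contributions and Related Work

With bandwidth $O(\log n)$, the round complexity of MST has been reduced from $O(\log\log n)$ [8], through $O(\log\log\log n)$ [5] and $O(\log^* n)$ [4], to a constant [6, 11]. Robinson [12] showed that one round is not enough: under endpoint output, it requires bandwidth $\Omega(\log^3 n)$. This left an exponential gap to the trivial upper bound of $O(n\log n)$.

Robinson's proof is a reduction from connectivity in the *distributed sketching* model, where every node sends one message to a referee. In that model, connectivity and spanning forest both have complexity $\Theta(\log^3 n)$ [1, 10, 15], and the weight of an MST can be approximated with messages of polylogarithmic length [1]. Our main result shows that computing an exact MST is polynomially hard.

**Theorem 1.** *Every one-round algorithm in the unicast congested clique that computes an MST under endpoint output with probability at least $3/4$ has link bandwidth $\Omega(n^{2/3}\log n)$. This holds with shared randomness and with weights in $\{0,\dots,n^2\}$.*

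The same bound follows for distributed sketching, because every node can act as the referee.

The argument of [12] applies to algorithms in which the answer is produced by nodes that are known in advance. Its Open Problem 2 asks for the bandwidth of connectivity when an arbitrary node may announce the decision. We handle this freedom for both problems, provided that the error probability is polynomially small.

**Theorem 2.** *For every constant $\eta>0$ there is a constant $c$ with the following property. Every one-round algorithm that computes an MST under arbitrary output with probability at least $1-n^{-2}$, on graphs with weights of at most $n^c$, has link bandwidth $\Omega(n^{2/3-\eta})$.*

**Theorem 3.** *Consider one-round connectivity algorithms in which, with probability at least $1-n^{-2}$, some node announces an answer and no node announces a wrong one. The optimal link bandwidth of such algorithms is $\Theta(\log^3 n)$.*

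Open Problem 1 of [12] asks whether two rounds suffice for MST at bandwidth $O(\log n)$, or whether rounds can be traded for bandwidth. We do not settle the first question. Together with Theorem 1, however, the following result gives an exponential tradeoff between one and two rounds.

**Theorem 4.** *For polynomially bounded weights, there is a two-round algorithm with shared randomness and link bandwidth $O(\log^3 n)$ after which, with probability at least $1-n^{-2}$, every node knows the same MST.*

**Other lower bounds.** Polynomial sketching lower bounds are known for maximal matchings and maximal independent sets [2], and for BFS trees [13]. Robinson and Tan [14] recently proved an $\Omega(n^{1/3})$ sketching bound for spanning trees, and hence for MST, when the algorithm is deterministic or has exponentially small error. By [1], no such bound holds for unweighted spanning trees at constant error. Exact MST is also hard in dynamic streams [3]. Those bounds do not carry over to our model, where messages may be nonlinear and every edge is seen by both endpoints.

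**Techniques.** We build on three ideas from earlier work:

- From Nelson and Yu [10], we take the use of random IDs to conceal the roles of a node's neighbors, together with a small set of shared neighbors whose messages are too short in total to matter.
- From Robinson [12], we take the two terminal nodes whose output a referee can simulate.
- Our proof of Theorems 2 and 3 multiplies biases across disjoint subgraphs, as does Yu's XOR construction [15].

The main new ingredient is a vertex that is shared by many small dense subgraphs, which we dismantle one at a time. This turns an edge that is merely typical of its subgraph into the bottleneck between the terminals.

## 3 Proof of Theorem 1

Logarithms are binary, and $\mathrm H$ and $\mathrm I$ denote entropy and mutual information. We use three standard consequences of the chain rule, each also in its conditional form.

- **(F1)** If $F_{i+1}$ determines $F_i$ and $V_i$ for every $i$, then $\sum_i \mathrm I(V_i;Z\mid F_i)\le \mathrm H(Z\mid F_1)$. Indeed, the $i$-th term is at most $\mathrm H(Z\mid F_i)-\mathrm H(Z\mid F_{i+1})$.
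- **(F2)** If the coordinates $V_i$ of $V$ are independent, then $\sum_i\mathrm I(V_i;Z)\le \mathrm I(V;Z)$.
- **(F3)** If the coordinates $Z_i$ of $Z$ are independent given $V$, then $\mathrm I(V;Z)\le\sum_i\mathrm I(V;Z_i)$.

A *$B$-bit sketch function* is a deterministic map from the possible inputs of a node to a set of at most $2^B$ values. The image of a node's input is its *sketch*. Since the input includes the ID, different nodes may behave differently.

Here is the idea. The graph has $2s^2$ copies of $K_{s,s}$, where $s=\Theta(n^{1/3})$, and their vertices are joined to about $s^2$ common hubs. A vertex of a copy cannot tell which $s$ of its edges stay inside the copy. The hubs send only about $s^2B$ bits, while the copies contain about $s^4$ edges. Hence only $O(B/s^2)$ bits are revealed about the weight of a typical edge of a copy.

A typical edge need not belong to the MST, so we let $s^2$ of the copies share a vertex $v$. By dismantling these copies in order, we make $s^2$ different edges at $v$ the bottleneck in turn. The input of $v$ stays the same throughout, so its sketch cannot describe many of these edges.

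### 3.1 The lower bound graph

Let $s=\lfloor (n/8)^{1/3}\rfloor$ and $d=s^2$, and let $k\ge 1$ be an integer. Edges carry labels

$$(e,t,r,x)\in\{0,\dots,s+1\}\times[s]\times[d]\times\{0,\dots,2^k-1\},$$

whose entries we call the *epoch*, *layer*, *rank* and *payload*. An edge with the $i$-th label in lexicographic order has weight $2i$. For $k\le\frac12\log n$, all weights are smaller than $n^2$.

Choose $E,T,C\in[s]$ independently and uniformly. For each epoch $e\ne E$, create *hubs* $h_{e,1},\dots,h_{e,s}$. These are *early* if $e<E$ and *late* if $e>E$. There are at most $d$ late hubs.

A *block* consists of *rows* $u_1,\dots,u_s$ and *columns* $c_1,\dots,c_s$. It has the following edges, for all $t,j\in[s]$ and $e\neq E$.

| Edge | Epoch | Layer |
|---|---|---|
| $\{u_t,c_j\}$ (an *inner* edge) | $E$ | $t$ |
| $\{u_t,h_{e,j}\}$ | $e$ | $t$ |
| $\{c_j,h_{e,t}\}$ | $e$ | $t$ |

The graph $G$ consists of the hubs, $d$ *decoy blocks*, and $d$ *linked blocks* $P_1,\dots,P_d$. The linked blocks all have the same vertex $v$ as their $C$-th column, and $v$ has a single edge to each hub. Apart from $v$, the blocks are disjoint.

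Let $p_m$ be the $T$-th row of $P_m$. The edge $f_m=\{p_m,v\}$ receives rank $m$. All other ranks, and all payloads, are independent and uniform. We write $X_m$ for the payload of $f_m$ and $w(f_m)$ for its weight.

For $m\in[d]$, we obtain $G_m$ from $G$ in three steps.

1. Delete the edges from $v$ to the early hubs and to the rows of index less than $T$.
2. For each $m'<m$, delete all edges at $p_{m'}$ except $f_{m'}$ and the edges to the late hubs.
3. Add *terminals* $a$ and $b$, with edges $\{a,v\}$ and $\{b,h_{0,1}\}$ of weight $0$. Attach leaves to $h_{0,1}$ by edges of weight $0$ until there are $n$ vertices.

The last step is possible because $4s^3+s(s+1)+2\le n$. The terminals have IDs $n-1$ and $n$. The other IDs are given by a uniformly random permutation of $[n-2]$, which is the same for all $m$.

The *structure* $S$ consists of $E$, $T$, $C$, the IDs and the ranks. Given $S$, the payloads are independent and uniform.

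**Lemma 5.** *The graph $G_m$ is connected. Every $a$–$b$ path in $G_m$ contains an edge of weight at least $w(f_m)$, and some $a$–$b$ path contains no edge of larger weight.*

*Proof.* Every row and column is adjacent to $h_{s+1,1}$, and every hub is adjacent to the decoy rows. The remaining vertices are adjacent to $v$ or to $h_{0,1}$. Thus $G_m$ is connected.

An edge leaving the set $\{a,v,p_1,\dots,p_{m-1}\}$ goes to a late hub, or joins $v$ to a row of index greater than $T$, or is one of $f_m,\dots,f_d$. The lightest of these edges is $f_m$. On the other hand, $f_m$ is the heaviest edge of the path $a,v,p_m,h_{0,1},b$. ∎

Recall that an edge whose weight differs from all others lies in every MST if its endpoints are not joined by a path of lighter edges, and in no MST otherwise. This yields the following.

**Observation 6.** *Add the edge $\{a,b\}$ to $G_m$ with an odd weight $\theta$. Then every MST contains $\{a,b\}$ if $\theta<w(f_m)$, and no MST contains it if $\theta>w(f_m)$.*

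Let $M\in[d]$ be uniform and independent of everything above. The core of the proof is the next proposition.

**Proposition 7.** *Fix a $B$-bit sketch function, and let $\Pi_m$ be the list of the sketches of all nodes of $G_m$, ordered by ID. Then*

$$\mathrm I(X_M;\Pi_M\mid S,M)\le \frac{4B}{d}.$$

### 3.2 Removing the shared vertex

The input of $v$ is the same in $G_1,\dots,G_d$. Let $\Gamma$ be its sketch. For $m\in[d+1]$, let $K_m$ consist of:

- the payloads of all edges of $G$ that are incident to an early hub, to a row of index less than $T$, or to a vertex of $P_1\cup\dots\cup P_{m-1}$ other than $v$;
- the sketches of all late hubs, rows and columns other than $v$, computed from their inputs in $G$.

We claim that $(S,K_m,\Gamma)$ determines $\Pi_m$. The inputs of the terminals and leaves are determined by $S$. The inputs of the vertices named in the first item are determined by $(S,K_m)$. Every remaining vertex other than $v$ has the same input in $G_m$ as in $G$, so its sketch appears in $K_m$.

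Consequently,

$$\mathrm I(X_m;\Pi_m\mid S)\le \mathrm I(X_m;K_m\mid S)+\mathrm I(X_m;\Gamma\mid S,K_m).$$

Since $K_{m+1}$ contains both $K_m$ and $X_m$, (F1) shows that the last terms sum to at most $B$. Averaging over $m$ gives

$$\mathrm I(X_M;\Pi_M\mid S,M)\le \mathrm I(X_M;K_M\mid S,M)+\frac Bd. \tag{1}$$

### 3.3 Restoring the symmetry

With $\Gamma$ removed, we can treat $P_M$ as one more decoy. Choose $J\in[d+1]$ uniformly and independently. Number the decoy blocks and $P_M$ from $1$ to $d+1$, giving $P_M$ the number $J$ and keeping the decoys in their order. Let $G^\circ$ be the subgraph of $G$ induced by the hubs and these $d+1$ disjoint blocks.

From now on we index the vertices and edges of $G^\circ$ by this numbering. In particular, $v$ is simply column $C$ of block $J$. We call the vertices of $G$ that are not in $G^\circ$ *outside vertices*.

Let $S^\circ$ consist of:

- the epoch $E$ and all IDs and ranks in $G^\circ$;
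- the unordered set of IDs of the outside vertices, each with the weights of its edges to the late hubs.

**Lemma 8.** *The triple $(J,T,C)$ is independent of $S^\circ$.*

*Proof.* The triple is independent of $E$. Condition on any value of $(E,J,T,C)$.

The IDs recorded in $S^\circ$ are uniformly random distinct IDs. The ranks in $G^\circ$ are independent and uniform. Indeed, the only edge among $f_1,\dots,f_d$ that lies in $G^\circ$ is $f_M$, and its rank is the uniform variable $M$, on which we have not conditioned.

Whatever the value of $M$, the outside vertices comprise $d-1$ rows of each index and $(d-1)(s-1)$ columns. Their edges to the late hubs have independent uniform ranks and payloads, and the layers of these edges do not depend on the index of a column.

Hence the conditional distribution of $S^\circ$ depends only on $E$. ∎

Let $X^\circ$ be the vector of all payloads in $G^\circ$. We define the following variables.

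- $Y_{j,t,c}$ is the payload of the inner edge between row $t$ and column $c$ of block $j$. We write $Y_t=(Y_{j,t,c})_{j,c}$ and $Y=(Y_1,\dots,Y_s)$.
- $A_t$, for $t\in[s+1]$, lists the payloads of the edges of $G^\circ$ that are incident to an early hub or to a row of index less than $t$.
- $\Phi=(\Phi_y)_y$ lists the sketches of all rows and columns $y$ of $G^\circ$, computed from their inputs in $G^\circ$.
- $\Lambda$ lists the sketches of the late hubs, computed from their inputs in $G$.

All of these are functions of $(S^\circ,X^\circ)$. Note that $\Phi$ contains a sketch for $v$, namely the one that $v$ would send if it were an ordinary column. It does not contain $\Gamma$.

**Lemma 9.** *We have*

$$\mathrm I(X_M;K_M\mid S,M)\le\frac1{d(d+1)}\sum_{t=1}^s \mathrm I(Y_t;A_t,\Phi,\Lambda\mid S^\circ).$$

*Proof.* Let $W$ consist of $S$, $M$, $J$ and the payloads of all edges of $G$ that are not in $G^\circ$. Then $W$ determines $(S^\circ,J,T,C)$, and $X^\circ$ is uniform given $W$.

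Moreover, $(W,A_T,\Phi,\Lambda)$ determines $K_M$. Each payload in $K_M$ appears in $W$ or in $A_T$. The inputs of the outside vertices are determined by $W$. The sketches of the late hubs form $\Lambda$. Finally, each row or column of $G^\circ$ other than $v$ has the same input in $G^\circ$ as in $G$, so its sketch appears in $\Phi$.

As $X_M=Y_{J,T,C}$ is uniform given $W$, it follows that

$$\mathrm I(X_M;K_M\mid S,M)\le \mathrm I(Y_{J,T,C};A_T,\Phi,\Lambda\mid W).$$

For a fixed value of $W$, the information on the right depends only on the corresponding value of $(S^\circ,J,T,C)$. The triple $(J,T,C)$ is uniform on $(d+1)s^2=d(d+1)$ values. By Lemma 8, the right side therefore equals

$$\frac1{d(d+1)}\sum_{j,t,c}\mathrm I(Y_{j,t,c};A_t,\Phi,\Lambda\mid S^\circ).$$

Applying (F2) for each $t$ completes the proof. ∎

### 3.4 The sketches reveal little about the inner edges

**Lemma 10.** *We have $\sum_{t=1}^s \mathrm I(Y_t;A_t,\Phi,\Lambda\mid S^\circ)\le dB+2(d+1)B$.*

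*Proof.* By the chain rule, the $t$-th term equals

$$\mathrm I(Y_t;\Lambda\mid S^\circ,A_t,\Phi)+\mathrm I(Y_t;A_t,\Phi\mid S^\circ).$$

*The late hubs.* The list $A_{t+1}$ contains $A_t$ and $Y_t$. Thus (F1) gives

$$\sum_t \mathrm I(Y_t;\Lambda\mid S^\circ,A_t,\Phi)\le \mathrm H(\Lambda\mid S^\circ)\le dB. \tag{2}$$

*The rows and columns.* The list $A_t$ consists of $A_1$, $Y_{<t}$, and the vector $U_t$ of payloads on the edges between late hubs and rows of index less than $t$.

Condition on $(S^\circ,A_1,Y_{<t})$. The sketches of the rows of index less than $t$ are then functions of $U_t$. The variable $Y_t$ and all other sketches in $\Phi$ are functions of the remaining payloads, which are independent of $U_t$. Hence $U_t$ and $Y_t$ remain independent when we also condition on $\Phi$. Since $Y_t$ is independent of $(A_1,Y_{<t})$ given $S^\circ$, we obtain

$$\sum_t\mathrm I(Y_t;A_t,\Phi\mid S^\circ)=\sum_t\mathrm I(Y_t;\Phi\mid S^\circ,A_1,Y_{<t})=\mathrm I(Y;\Phi\mid S^\circ,A_1).$$

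Given $(S^\circ,A_1,Y)$, each $\Phi_y$ depends only on the payloads of the edges from $y$ to the late hubs. These edge sets are disjoint, so the sketches are conditionally independent. By (F3),

$$\sum_t\mathrm I(Y_t;A_t,\Phi\mid S^\circ)\le\sum_y \mathrm I(Y;\Phi_y\mid S^\circ,A_1). \tag{3}$$

*A single row or column.* Fix $y$. It has exactly $s$ edges in each epoch, which we number by the index in $[s]$ of their other endpoint. In every epoch, including $E$, the $j$-th edge has layer $t$ if $y$ is a row of index $t$, and layer $j$ if $y$ is a column.

Let $N$ consist of the ID of $y$ together with the neighbor IDs and ranks of its edges, listed by epoch and number. Let $Z_e$ be the vector of its payloads in epoch $e$. Then $\Phi_y$ is a fixed function of $(N,Z_0,\dots,Z_{s+1})$. For every value of $E$, this tuple consists of uniformly random distinct IDs and independent uniform ranks and payloads. It is therefore independent of $E$.

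The pair $(S^\circ,A_1)$ determines $(E,N,Z_{<E})$ and leaves $Z_E,\dots,Z_{s+1}$ uniform. The vector $Y$ consists of $Z_E$ and of payloads that are independent of the input of $y$. Hence

$$\mathrm I(Y;\Phi_y\mid S^\circ,A_1)=\frac1s\sum_{e=1}^s \mathrm I(Z_e;\Phi_y\mid N,Z_{<e})\le\frac Bs,$$

where the last step is (F1).

There are $2s(d+1)$ choices of $y$, so the right side of (3) is at most $2(d+1)B$. Adding (2) proves the lemma. ∎

*Proof of Proposition 7.* By (1) and Lemmas 9 and 10,

$$\mathrm I(X_M;\Pi_M\mid S,M)\le \frac{dB+2(d+1)B}{d(d+1)}+\frac Bd\le\frac{4B}d. \qquad ∎$$

### 3.5 Simulating the MST algorithm

Consider an algorithm as in Theorem 1, with bandwidth $L$ and random string $R$. Set $k=\lfloor\frac12\log n\rfloor$.

For fixed $R$, define the sketch of a nonterminal node to be the pair of messages that it sends to $a$ and $b$. The terminals have a constant sketch. Allowing for short or absent messages, this is a $(2L+2)$-bit sketch function. Averaging Proposition 7 over $R$ gives

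$$\mathrm I(X_M;\Pi_M\mid R,S,M)\le \frac{8(L+1)}d. \tag{4}$$

Adding the edge $\{a,b\}$ with weight $\theta$ changes only the inputs of $a$ and $b$, and these inputs are determined by $S$ and $\theta$. A referee who knows $(R,S,M,\Pi_M)$ can therefore compute the outputs of both terminals for any $\theta$.

We use this to predict $X_M$ bit by bit, as in the standard reduction from augmented indexing to comparison (cf. [9]). Let $\xi_1,\dots,\xi_k$ be the bits of $X_M$, most significant first. Given $\xi_{<i}$, let $x$ be the payload with binary expansion $\xi_1\cdots\xi_{i-1}10\cdots0$. Let $\theta$ be one less than the weight of the label $(E,T,M,x)$. Then $\theta$ is odd, and $\theta<w(f_M)$ holds exactly when $\xi_i=1$.

The referee predicts $\xi_i=1$ if one of the terminals outputs $\{a,b\}$, and $\xi_i=0$ otherwise. The simulated graph is independent of $R$. By Observation 6, the prediction is thus correct with probability at least $3/4$. Fano's inequality gives

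$$\mathrm H(\xi_i\mid \xi_{<i},R,S,M,\Pi_M)\le \tfrac14\log 4+\tfrac34\log\tfrac43<0.82.$$

Summing over $i$ shows that the left side of (4) is at least $0.18k$. Hence $L=\Omega(dk)=\Omega(n^{2/3}\log n)$, which proves Theorem 1. ∎

## 4 Proofs of Theorems 2 and 3

When any node may answer, we face $n$ referees who receive different messages. We combine independent hard instances so that each referee has an advantage far below $1/n$.

Let $V_1,\dots,V_q$ be fixed disjoint sets of nodes, and let $\theta_1,\dots,\theta_q$ be independent random parameters. For each $z\in\{0,1\}^q$, let $G^z$ be a random input graph. We call this family *$(L,\varepsilon)$-hard* if it has the following properties.

1. The inputs of the nodes outside $V_1\cup\dots\cup V_q$ are determined by the parameters and do not depend on $z$.
2. Given the parameters, the inputs of the sets $V_1,\dots,V_q$ are independent. The distribution of the inputs of $V_i$ depends only on $\theta_1,\dots,\theta_i$ and $z_i$.
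3. Fix any $(L+1)$-bit sketch function, any $i$, and any values of $\theta_1,\dots,\theta_{i-1}$. Given $\theta_i$, consider the total variation distance between the joint distributions of the sketches of $V_i$ for $z_i=0$ and for $z_i=1$. Its expectation over $\theta_i$ is at most $\varepsilon$.

Write $\mathbf 1=(1,\dots,1)$. We say that a node *signals* if it produces a certain designated output.

**Lemma 11.** *Let $(G^z)_z$ be $(L,\varepsilon)$-hard with $\varepsilon\le1/2$, and consider a one-round algorithm with bandwidth $L$. Suppose that the probability that some node signals is at least $1/2$ on $G^{\mathbf 1}$, and at most $n^{-2}$ on every other $G^z$. Then*

$$\frac12\le \frac{2^q}{n}+2n(2\varepsilon)^{q-1}. \tag{5}$$

*Proof.* Fix a node $y$, and let $p_y(z)$ be the probability that it signals on $G^z$.

Condition on the shared randomness and on the parameters. Let $\mu_i^{z_i}$ be the joint distribution of the messages from $V_i$ to $y$. If $y\in V_i$, we include the input of $y$ in this distribution. By properties 1 and 2, the conditional probability that $y$ signals is the measure of a fixed event under $\mu_1^{z_1}\otimes\dots\otimes\mu_q^{z_q}$. Moreover,

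$$\sum_z(-1)^{q-|z|}\bigotimes_{i=1}^q\mu_i^{z_i}=\bigotimes_{i=1}^q(\mu_i^1-\mu_i^0),$$

where $|z|$ is the number of ones in $z$. Removing the conditioning, we get

$$\Big|\sum_z(-1)^{q-|z|}p_y(z)\Big|\le \mathbb E\prod_{i=1}^q\|\mu_i^1-\mu_i^0\|_1 .$$

For fixed shared randomness, the $i$-th factor depends only on $\theta_1,\dots,\theta_i$. If $y\notin V_i$, its expectation over $\theta_i$ is at most $2\varepsilon$ by property 3. If $y\in V_i$, the factor is at most $2$. Taking expectations in the order $\theta_q,\dots,\theta_1$ bounds the right side by $2(2\varepsilon)^{q-1}$.

It follows that $p_y(\mathbf 1)\le 2^qn^{-2}+2(2\varepsilon)^{q-1}$. Summing over $y$ proves (5). ∎

*Proof of Theorem 2.* We may assume $\eta<2/3$. Let $q=\lceil4/\eta\rceil+1$ and $n'=\lfloor (n-2)/q\rfloor$. We use the construction of Section 3 with $n'$ nodes and $k=1$, so that $d=\Theta(n^{2/3})$.

On each of $q$ disjoint ID ranges $V_i$, place an independent copy of $G_M$, conditioned on $X_M=z_i$. Let $\theta_i$ be the odd integer between the two possible weights of $f_M$ in this copy. It depends only on the copy's values of $(E,T,M)$, so its distribution does not depend on $z_i$.

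We now write weights as $q$-digit numbers in base $n^2$, most significant digit first. In copy $i$, replace each weight $w$ by

$$(\theta_1,\dots,\theta_{i-1},w,0,\dots,0).$$

Join a new node $a^*$ to all copies of $a$, and a new node $b^*$ to all copies of $b$, by edges of weight $0$. Attach any unused nodes to $a^*$ as leaves with weight $0$. Finally, add the edge $\{a^*,b^*\}$ with weight $(\theta_1,\dots,\theta_q)$. This defines a connected graph $G^z$ with weights below $n^c$, where $c=2q$.

An edge of copy $i$ with original weight $w$ is lighter than $\{a^*,b^*\}$ if $w<\theta_i$, and heavier otherwise. By Lemma 5, the edge $\{a^*,b^*\}$ lies in every MST if $z=\mathbf 1$, and in no MST otherwise. Let a node signal if it outputs this edge.

Properties 1 and 2 hold by construction. For property 3, fix $\theta_1,\dots,\theta_{i-1}$. The input of a node of $V_i$ is then a fixed function of its input in the original copy, so Proposition 7 applies to the sketches of $V_i$. Since $X_M$ is independent of $(S,M)$,

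$$\mathrm I(X_M;\Pi_M\mid\theta_i)\le \mathrm I(X_M;\Pi_M\mid S,M)\le \frac{4(L+1)}d.$$

Suppose that a uniform bit selects one of two distributions at total variation distance $\delta$. By Pinsker's inequality, a sample then carries at least $\delta^2/2$ bits of information about the bit. Together with Jensen's inequality, this gives property 3 with $\varepsilon=\sqrt{8(L+1)/d}$.

If $L\le n^{2/3-\eta}$, then $\varepsilon=O(n^{-\eta/2})$, and the right side of (5) is $O(1/n)$. For large $n$, this contradicts Lemma 11. ∎

*Proof of Theorem 3.* The sketches of [1] have $O(\log^3n)$ bits and decide connectivity with polynomially small error (see also [15]). For the upper bound, all nodes send a constant number of independent such sketches to node $1$, which announces the majority answer.

For the lower bound we use Theorem 1 of Yu [15]: a distributed sketching scheme with shared randomness that decides connectivity of $n'$-node graphs with probability at least $3/4$ needs sketches of $\Omega(\log^3 n')$ bits.

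Let $q=\lceil\frac12\log n\rceil$ and $n'=\lfloor(n-1)/q\rfloor$. Suppose that $L\le\gamma\log^3n$ for a sufficiently small constant $\gamma>0$.

Consider the following finite zero-sum game. The first player chooses a disconnected graph $H^0$ and a connected graph $H^1$ on $[n']$. The second player chooses an $(L+1)$-bit sketch function and a $0/1$-valued test on lists of sketches. The second player gains the value of the test on $H^1$ minus its value on $H^0$.

Suppose that the value of this game exceeded $1/32$. Then some randomized scheme would have a gap of at least $1/32$ between its acceptance probabilities on any connected graph and on any disconnected graph. Repeating it a constant number of times and applying a threshold would contradict Yu's theorem.

By the minimax theorem, there are thus distributions for $H^0$ and $H^1$ under which every $(L+1)$-bit sketch function produces lists at total variation distance at most $1/32$.

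Place an independent copy of $H^{z_i}$ on each of $q$ disjoint ID ranges $V_i$. Join one further node to the first node of every $V_i$ and to all unused nodes. The resulting family, with constant parameters $\theta_i$, is $(L,1/32)$-hard. The graph $G^z$ is connected exactly when $z=\mathbf 1$.

Let a node signal if it announces that the graph is connected. The right side of (5) is at most $2/\sqrt n+32/n$. For large $n$, this contradicts Lemma 11. ∎

## 5 Proof of Theorem 4

The algorithm combines random hitting sets with the standard technique of filtering edges by local spanning forests (see, e.g., [7]).

Break ties between weights by IDs, so that the MST is unique. Each node sorts its edges by weight. The *position* of an edge is the smaller of its indices in the lists of its two endpoints.

For each $i\in\{0,\dots,\lfloor\log n\rfloor\}$, the shared randomness selects a set $D_i$ that contains each node independently with probability $\min\{1,\,10\cdot2^{-i}\ln n\}$. By Chernoff and union bounds, with probability at least $1-n^{-2}$ the following hold for all $i$:

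- $|D_i|=O(2^{-i}n\log n)$;
- every node of degree at least $2^i$ reaches a neighbor in $D_i$ by one of its first $2^i$ edges.

We assume this event below. If it fails, the nodes truncate any message that exceeds the bandwidth.

The *$i$-pointer* of a node is its lightest edge to a neighbor in $D_i$, if there is one. For each $i$, partition the nodes by ID into $2^i$ groups of size at least $\lfloor n/2^i\rfloor$, indexed by $r\in\{2^i,\dots,2^{i+1}-1\}$. Each node belongs to $O(\log n)$ groups.

**Round 1.** Every node broadcasts its pointers. For every $r$, it also sends its $r$-th edge, if there is one, to all members of group $r$. Each link carries $O(\log n)$ edges.

Let $2^i\le r<2^{i+1}$. The members of group $r$ compute the minimum spanning forest $F_r$ of the graph formed by all $i$-pointers and all $r$-th edges. Call an edge of $F_r$ *new* if it has position $r$ and is not an $i$-pointer. The group can recognize the new edges, because an $r$-th edge has position $r$ exactly when both of its endpoints have an $r$-th edge that is no heavier than it.

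Both endpoints of a new edge have an $i$-pointer that is lighter than this edge. When Kruskal's algorithm adds a new edge to $F_r$, it therefore merges two components that both meet $D_i$. Hence $F_r$ has at most $|D_i|$ new edges.

**Round 2.** The members of each group divide its new edges evenly among themselves and broadcast them. A node sends $O(\log n)$ edges for each of its groups, which amounts to $O(\log^3n)$ bits per link.

An MST edge of position $r$ is the $r$-th edge of one of its endpoints. It is not the heaviest edge of any cycle, so it belongs to $F_r$. It is thus either a pointer or a new edge, and it has been broadcast. Every node now obtains the MST by running Kruskal's algorithm on the broadcast edges. ∎

## 6 Discussion and Open Problems

Under endpoint output, the one-round bandwidth of MST with polynomial weights now lies between $\Omega(n^{2/3}\log n)$ and $O(n\log n)$. Our exponent comes from two requirements, which we state up to logarithmic factors. Defeating the sketch of $v$ takes more than $B$ disjoint blocks. Defeating the late hubs takes more than $B^2$ inner edges. With blocks of side $s$, these requirements read $n/s\gtrsim B$ and $ns\gtrsim B^2$, so a different choice of parameters cannot improve the exponent.

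**Open Problem 1.** Can an MST be computed in one round with bandwidth $O(n^{1-\varepsilon})$, for some constant $\varepsilon>0$?

Lemma 11 sums over the $n$ possible referees, which is why Theorems 2 and 3 need a small error probability. An algorithm with constant error might correlate the mistakes of its nodes so that they all occur in the same executions. Our proof does not exclude this.

**Open Problem 2.** Do Theorems 2 and 3 remain true for success probability $3/4$?

Finally, Theorem 4 leaves open Robinson's question [12] of whether two rounds suffice for MST at bandwidth $O(\log n)$.

## References

[1] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.

[2] S. Assadi, G. Kol, and R. Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. PODC 2020.

[3] S. Assadi, G. Kol, and Z. Zhang. Optimal multi-pass lower bounds for MST in dynamic streams. STOC 2024. arXiv:2312.04674.

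[4] M. Ghaffari and M. Parter. MST in log-star rounds of congested clique. PODC 2016.

[5] J. W. Hegeman, G. Pandurangan, S. V. Pemmaraju, V. B. Sardeshmukh, and M. Scquizzato. Toward optimal bounds in the congested clique: Graph connectivity and MST. PODC 2015.

[6] T. Jurdziński and K. Nowicki. MST in O(1) rounds of congested clique. SODA 2018.

[7] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. SPAA 2011.

[8] Z. Lotker, E. Pavlov, B. Patt-Shamir, and D. Peleg. MST construction in O(log log n) communication rounds. SPAA 2003.

[9] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57(1), 1998.

[10] J. Nelson and H. Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA 2019.

[11] K. Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. STOC 2021.

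[12] P. Robinson. What can we compute in a single round of the congested clique? arXiv:2210.02638.

[13] P. Robinson. Distributed sketching lower bounds for k-edge connected spanning subgraphs, BFS trees, and LCL problems. DISC 2023.

[14] P. Robinson and M. M. Tan. Polynomial lower bounds for distributed graph sketching with tiny error: Connectivity and spanning tree construction. arXiv:2609.05795, 2026.

[15] H. Yu. Tight distributed sketching lower bound for connectivity. SODA 2021. arXiv:2007.12323.
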